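# Clustering With Must-Link Constraints: Termination Issues and the Constrained k-Means Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Davidson and Ravi proposed a version of k-Means based on the constrained vector quantization error, and observed that it converges in fewer iterations than ordinary k-Means. We show that no worst-case guarantee of this kind is possible, even when the only constraints are disjoint must-link pairs. On the real line, a single constraint can make the algorithm cycle. With simultaneous centroid updates and exact arithmetic, termination is undecidable for one fixed data set on the line, the initial centroids being the input. Hence no computable function bounds the length of the runs that do stop. Under small perturbations and rounding errors, termination on the line remains PSPACE-hard. The published update omits part of the derivative of the error, and restoring that part makes the error decrease. Even then, in exact arithmetic, it is undecidable for a fixed data set in the plane whether two consecutive assignments ever agree.

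**Keywords:** k-Means clustering, constraints, lower bounds, undecidability.

## 1 Introduction and Motivation

The k-Means algorithm stops because its centroids are determined by the current partition and its error decreases. No partition can recur, so $n$ points and $k$ clusters require $O(k^n)$ iterations. Vattani [14] showed that $2^{\Omega(n)}$ iterations may be needed in the plane, and Roughgarden and Wang [13] showed that computing the output is PSPACE-hard. On the other hand, the smoothed number of iterations is polynomial [1]. On the line, $O(n\Phi^2)$ iterations suffice, where $\Phi$ is the ratio of the largest to the smallest interpoint distance [8].

Versions of k-Means that allow constraints to be violated charge for a violation in different ways. When the charge depends only on the partition, the usual termination argument survives [2, 11]. The constrained vector quantization error (CVQE) of Davidson and Ravi [5] instead charges a squared distance between centroids. Their algorithm was intended to decrease this error monotonically, and it needed fewer iterations than k-Means in their experiments. Pelleg and Baras [12] noted that its update treats the two points of a constraint differently, and proposed a cheaper variant. Covões et al. [4] compared these methods experimentally.

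To our knowledge, the strongest lower bounds previously available for the CVQE algorithm are those of [13, 14], which apply when there are no constraints. We prove the following, using only disjoint must-link constraints.

- The error can increase, and the algorithm can cycle, with fifteen points on the line, three clusters and one constraint.
- With simultaneous updates in exact arithmetic, termination is undecidable for a fixed data set on the line. The lower bound on the length of terminating runs thus rises from exponential to uncomputable.
- For the same updates, termination is PSPACE-hard on the line with polynomially bounded integer data, even under small rounding errors. Terminating runs can take $2^{n^{\Omega(1)}}$ iterations on data for which k-Means takes polynomially many.
- Treating the two points of a constraint symmetrically restores monotonicity. In exact arithmetic, termination is nevertheless undecidable for a fixed data set in the plane.

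The simulation of machines by piecewise affine maps is classical [3, 9], as is storing a counter in an exponent [10]. Holding centroids in place with heavy groups of points is familiar from [14]. The difficulty here is that the map cannot be chosen freely. Every branch must come from minimizing the error, and every update is an average.

Section 2 defines the algorithm and the termination problem. Section 3 treats the original update and Section 4 the symmetric one. Table 1 collects the results. A routine encoding of counter machines is left to the appendix.

## 2 Definitions of the Algorithm and the Termination Problem

We are given $n$ points, some of which may have equal coordinates, and centroids $C_1,\dots,C_k$. A must-link constraint is an ordered pair $(x,y)$ of points. Each point occurs in at most one pair, and a point in no pair is *free*. The error of an assignment $\sigma$ is

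$$E=\tfrac12\sum_s |s-C_{\sigma(s)}|^2+\tfrac12\sum_{(x,y)}|C_{\sigma(x)}-C_{\sigma(y)}|^2 .$$

Iteration $\tau=0,1,\dots$ starts from the centroids at time $\tau$. It consists of the assignment step followed by one of two updates.

**(a) Assignment.** Each free point goes to its nearest centroid. Each pair $(x,y)$ goes to the clusters $(g,h)$ that minimize its cost

$$|x-C_g|^2+|y-C_h|^2+|C_g-C_h|^2.$$

The pair is *violated* if $g\ne h$. Since the pairs are disjoint, their processing order is irrelevant.

**(b) Original Update.** The new $C_g$ is the average of a list. The list contains the points assigned to $g$, and one copy of $C_h$ for each violated pair assigned to $(g,h)$. This is Equation (5.6) of [5], evaluated at the current centroids for all clusters simultaneously.

**(c) Symmetric Update.** The list also contains one copy of $C_h$ for each violated pair assigned to $(h,g)$.

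The algorithm *stops* when an assignment equals the preceding one. Arithmetic is exact unless stated otherwise. None of our runs has a tie or an empty cluster, so conventions for those cases do not matter.

**Constrained k-Means Termination (CKT)**

*Instance:* Rational points, disjoint must-link constraints, and $k$ rational initial centroids.

*Question:* Does the algorithm stop?

Our constructions give each centroid $g$ a *home* $P_g$ and track its *displacement* $z_g=C_g-P_g$. Let $Z_g$ be the length of the list for $g$, and let $F_g$ be the sum of its entries after subtracting $P_g$ from each. The update is then $z_g\leftarrow F_g/Z_g$.

We write $[p,q]$ for the must-link pair $(2p-q,\,2q-p)$. Direct expansion gives the following.

**Lemma 2.1.** *Assign $[p,q]$ to $(g,h)$, and put $\alpha=C_g-p$ and $\beta=C_h-q$. The cost is $3|p-q|^2+Q$, where*

$$Q=|\alpha|^2+|\beta|^2+|\alpha-\beta|^2=2|\alpha-\beta/2|^2+\tfrac32|\beta|^2 .$$

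*In particular, $Q\ge\frac32\max(|\alpha|^2,|\beta|^2)$. If $g\ne h$, the pair adds $2$ to $Z_g$ and $2(p-P_g)+\beta$ to $F_g$. Under the original update it adds $1$ to $Z_h$ and the constant $2q-p-P_h$ to $F_h$. Under the symmetric update it adds $2$ to $Z_h$ and $2(q-P_h)+\alpha$ to $F_h$.*

Both undecidability proofs start from a fixed counter machine $U$ for which halting, given the initial counter values $\omega$, is undecidable [10]. The appendix puts $U$ into the following form.

**Lemma 2.2.** *There are a matrix $M\in\{-1,0,1\}^{N\times N}$, a partition of its indices into states and sensors, and a computable map $\omega\mapsto\ell(0)\in\mathbb Z^N$ with the properties below. Call $i$ active at step $t$ if $\ell_i(t)=0$, and define*

$$\Delta_j(t)=\sum_{i\text{ active at }t}M_{ij},\qquad \ell_j(t+1)=\ell_j(t)+\Delta_j(t).$$

1. *Every state $s$ has $M_{ss}=-1$. No sensor row has a positive entry.*
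2. *Always $\ell_j(t)\le0$.*
3. *Let $T$ be the first step with no active index. Then $T\ge1$, and $T$ is finite if and only if $U$ halts on $\omega$.*
4. *At each step $t<T$, exactly one state and at most one sensor are active. No column has nonzero entries in two active rows.*

We put $\rho=1+1/(4N)$ and fix a rational $\theta$ with $1/\rho<\theta<1$. Then $\rho^{\ell_j(t)}-\theta$ is positive when $j$ is active and negative otherwise.

## 3 Termination Under the Original Update

### 3.1 Overview

All points in this section lie on the line. Under the original update, the second point of a pair can drag the centroid it joins so far that it leaves again. We first use this effect to produce a cycle. We then use it to turn an arbitrarily small positive displacement into a pulse of size one, which can control other centroids.

### 3.2 Cycling Under a Single Must-Link Constraint

We need a simple stability property.

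**Lemma 3.1.** *Move each point and initial centroid by at most $\xi$, and allow an additive error of at most $\xi$ in each centroid update. As long as the assignments agree with those of the unperturbed run, corresponding centroids differ by at most $4\xi$.*

**Proof:** At most half the entries of any list are centroids. A discrepancy of $4\xi$ therefore becomes at most $2\xi+\xi+\xi$. ∎

**Theorem 3.1.** *There is an instance on the line with $n=15$, $k=3$ and one must-link constraint on which the algorithm never stops and $E$ increases infinitely often. Nontermination persists under all sufficiently small perturbations.*

**Proof:** Take three free points at $-40$, nine at $0$ and one at $40$. Add the pair $(-110,100)=[-40,30]$, and start from the centroids $(-40,0,40)$. The run is as follows.

| Centroids | $Q$ for $(1,2)$ | $Q$ for $(1,3)$ | Next centroids |
|---|---|---|---|
| $(-40,0,40)$ | 1800 | **200** | $(-38,0,70)$ |
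| $(-38,0,70)$ | **1928** | 3048 | $(-46,10,40)$ |
| $(-46,10,40)$ | 632 | **392** | $(-38,0,70)$ |

Every other choice for the pair has $\max(|\alpha|,|\beta|)\ge40$, and hence $Q\ge2400$. The three groups of free points strictly prefer clusters 1, 2 and 3 throughout. The last two rows therefore alternate forever, with errors $8770$ and $8050$ after the assignment step. All comparisons are strict, so Lemma 3.1 gives the last claim. ∎

A Gaussian perturbation of these points thus gives nontermination with positive probability. The polynomial bound of [1] on the expected number of iterations has no analogue here.

### 3.3 Networks of Must-Link Constraints

A *network* is built from the following parts. They are placed at *sites*, which are distinct multiples of 100. The integers $W,\mu,D$ are chosen below.

**(a) Store.** A store is a centroid $u$ whose home is a site. It has two *guard* centroids, with homes $P_u\pm\frac32$.

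**(b) Trigger.** A trigger occupies two sites, $P$ and $P+100$. It has an *input* centroid $a$, a *base* $b$ and an *output* $c$, with homes $P$, $P+90$ and $P+110$. It also has $\mu$ copies of the pair $[P,P+100]$.

**(c) Link.** A link $g\to h$ is the pair $[P_h,P_g]$. It runs from a store to another store or to an input, or from an output to a store.

**(d) Gate.** A gate runs from an output $c$ to a store $u$ and is of one of two kinds. A *damper* consists of $[P_u-1,P_c]$ and $[P_u,P_c]$. A *booster* consists of $[P_u-\frac12,P_c]$ and $[P_u+\frac12,P_c]$. A gate is *on* when $z_c=1$.

Our networks have $O(N)$ stores, triggers and links, and their sites have magnitude $O(N)$. At most $W/8$ gates enter any store.

The *rest assignment* sends trigger pairs to $(a,b)$ and each link $g\to h$ to $(h,g)$. It sends the first pair of a damper to the left guard of $u$ and to $c$. It sends all other gate pairs to $(u,c)$.

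Each centroid also receives a group of coincident free points, its *anchors*. Choose their number and location so that, under the rest assignment with all displacements zero:

- $Z_g=W$ for a store, $Z_g=89\mu$ for an output, and $Z_g=D$ for every other centroid;
- $F_g=0$, except that an input may have a prescribed *bias* $F_a\in[-1,0]$.

The anchors can be kept close to their homes. At a store, the gates add at most $W/2$ to $Z$ and zero to $F$, while the links add $O(N^2)$ in absolute value to either. At an output, the contributions of all pairs are $O(N^2W)$. At any other centroid they are $O(N+W+\mu)$.

Choose $W\ge400$, then $\mu$, then $D$ sufficiently large. Every centroid then has at least two anchors, all within $1/100$ of its home. Values polynomial in $N$ suffice, both here and in the next lemma.

Call the centroids *regular* if $z_c\in\{0,1\}$ for all outputs and $|z_g|\le1/100$ for all other centroids. For a trigger, let $I$ be its bias plus the sum of $z_g$ over all links $g\to a$. The trigger *fires* if $z_a>z_b+z_c$.

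**Lemma 3.2.** *Suppose the centroids are regular and every trigger has $z_a\ne z_b+z_c$. Then the next iteration has no ties and leaves the centroids regular. Its assignment differs from the rest assignment exactly in the pairs of the firing triggers and in one pair of each gate that is on.*

*A store entered by $\lambda^-$ dampers and $\lambda^+$ boosters that are on is updated by*

$$z_u\leftarrow\frac{\sum_{g\to u}z_g}{W+2\lambda^--2\lambda^+}.\tag{3.1}$$

*A trigger is updated by*

$$(z_a,z_b,z_c)\leftarrow
\begin{cases}
\left(\dfrac{I+\mu(20+z_c)}{D},\ -\dfrac{110\mu}{D-\mu},\ 1\right)&\text{if it fires},\\[2mm]
\left(\dfrac{I+\mu z_b}{D},\ 0,\ 0\right)&\text{otherwise}.
\end{cases}\tag{3.2}$$

**Proof:** By regularity, each anchor is nearest to its own centroid. For every pair $[p,q]$, both $p$ and $q$ are within 10 of a site, and every centroid is within 11 of its site. A choice using a wrong site thus has $Q\ge79^2$. The choices described below have $Q<300$, so wrong sites can be ignored.

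*Trigger pairs.* The remaining choices are $(a,b)$ and $(a,c)$. The cost of the second minus that of the first is

$$2(C_c-C_b)(z_b+z_c-z_a).\tag{3.3}$$

Hence $(a,c)$ is chosen exactly when the trigger fires. The second points lie at $P_b+110=P_c+90$. Moving all $\mu$ of them from $b$ to $c$ gives

$$z_b=-\frac{110\mu}{D-\mu},\qquad z_c=\frac{90\mu}{89\mu+\mu}=1.$$

If they stay at $b$, both displacements become zero, since the lists of $b$ and $c$ contain no centroids. Finally, $F_a=I+\mu(C_h-P_b)$, where $h\in\{b,c\}$ is the centroid chosen. This gives (3.2).

*Links from stores.* The rest choice has $Q\le6\cdot10^{-4}$. Every other choice has $Q\ge1.49^2$.

*Pairs from an output $c$ to a store $u$.* The choice $(u,c)$ has $Q<7$, while sending the second point to the base gives $Q>19^2$. So the second point goes to $c$. By Lemma 2.1, the first goes to the centroid nearest to $p+z_c/2$.

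Put $o=p+z_c/2-P_u$. If $|o|\le\frac12$, the first point goes to $u$, and the pair adds $2$ to $Z_u$ and $2o$ to $F_u$. If $|o|=1$, it goes to a guard. The values of $o$ are:

| | $z_c=0$ | $z_c=1$ |
|---|---|---|
| Link | $0$ | $1/2$ |
| Damper | $-1,\ 0$ | $-1/2,\ 1/2$ |
| Booster | $-1/2,\ 1/2$ | $0,\ 1$ |

A link therefore adds $z_c$ to $F_u$. A gate always adds zero to $F_u$, and turning it on changes $Z_u$ by $+2$ for a damper and $-2$ for a booster. This gives (3.1).

*Regularity.* A store has $|F|=O(N)$ and $Z\ge3W/4$. A guard, input or base has $|F|=O(N+W+\mu)$ and $Z\ge D-O(W+\mu)$. The choice of parameters makes all these displacements at most $1/100$. ∎

In this proof, every comparison other than (3.3) is decided by a cost difference of at least 1.

*Round $t$* consists of iterations $3t$, $3t+1$ and $3t+2$. A trigger is *ready* if $z_a<0$ and $z_b=z_c=0$.

**Lemma 3.3.** *Suppose a trigger obeying (3.2) is ready at time $3t$, that $I(3t)\ne0$, and that $I(3t+1)$ and $I(3t+2)$ are negative. In round $t$ it can fire only in iteration $3t+1$, and it does so if and only if $I(3t)>0$. It is ready again at time $3t+3$.*

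*If the three values of $|I|$ are at least $\gamma$, then $|z_a-z_b-z_c|\ge\min(\frac12,\gamma/D)$ at times $3t+1$, $3t+2$ and $3t+3$.*

**Proof:** A ready trigger does not fire, so its displacements at time $3t+1$ are $(I(3t)/D,0,0)$.

If $I(3t)<0$, the next two triples are $(I(3t+1)/D,0,0)$ and $(I(3t+2)/D,0,0)$.

If $I(3t)>0$, the trigger fires. At time $3t+2$ we then have $z_c=1$ and $|z_a|,|z_b|\le1/100$, so it does not fire again. Since $z_b<0$ at that time, $z_a(3t+3)<I(3t+2)/D<0$. ∎

Suppose all triggers satisfy these hypotheses in every round. Each round then begins with the rest assignment. If no trigger fires, the second assignment is the same, and the algorithm stops. If a trigger with an outgoing gate fires, the second assignment differs from rest in trigger pairs, and the third differs from rest in gate pairs. The three assignments are then distinct, and the algorithm continues.

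### 3.4 Undecidability on the Line

**Theorem 3.2.** *There are a fixed rational data set on the line, a fixed set of disjoint must-link constraints and a fixed $k$ for which CKT under the original update is undecidable. More precisely, from $\omega$ one can compute rational initial centroids such that:*

- *if $U$ halts on $\omega$, the algorithm stops; if the iteration is continued, the assignment stays constant and the centroids converge;*
- *otherwise, the assignment changes in every iteration and the centroids do not converge.*

**Proof:** For $0\le j\le N$, take three stores linked in a cycle $u_j\to v_j\to w_j\to u_j$. For $1\le j\le N$, take a trigger $(a_j,b_j,c_j)$ with bias zero and with links $u_j\to a_j$ and $u_0\to a_j$.

From $c_i$ to $u_j$, put $W/(8N)$ dampers if $M_{ij}=-1$ and $W/(8N+2)$ boosters if $M_{ij}=1$. Choose $W$ so that these numbers are integers. At most $W/8$ gates enter any store. When only the gates from $c_i$ to $u_j$ are on, the denominator in (3.1) is $W\rho^{-M_{ij}}$. Nothing so far depends on $\omega$.

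Let $\eta=1/100$. Initially, set $z_{u_j}=\eta\rho^{\ell_j(0)}$ and $z_{a_j}=-\eta$ for $j\ge1$. Give $u_0,v_0,w_0$ displacement $-\eta\theta$, and all other centroids displacement zero. No gate enters the three stores of index 0, so their displacement at time $\tau$ is $-\eta\theta W^{-\tau}$.

We claim that at time $3t$ every trigger is ready and

$$z_{u_j}=\eta W^{-3t}\rho^{\ell_j(t)},\qquad z_{v_j}=z_{w_j}=0\qquad(1\le j\le N).\tag{3.4}$$

This holds for $t=0$. Assume it for $t$. The nonzero displacement in cycle $j$ passes to $v_j$ and then to $w_j$, so $z_{u_j}=0$ at times $3t+1$ and $3t+2$. Thus $I_j<0$ at those times, while

$$I_j(3t)=\eta W^{-3t}\bigl(\rho^{\ell_j(t)}-\theta\bigr).$$

By Lemma 3.3, exactly the triggers of the active indices fire, and all triggers are ready at time $3t+3$.

No gate is on in the first two iterations of the round. In the third, the gates leaving the outputs of active indices are on. By Lemma 2.2(4), at most one of these outputs has gates into $u_j$, so the denominator there is $W\rho^{-\Delta_j(t)}$. One trip around cycle $j$ therefore multiplies its displacement by $W^{-3}\rho^{\Delta_j(t)}$. This proves (3.4) for $t+1$.

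If $U$ halts, no index is active from step $T$ onward. The rest assignment then persists, and all displacements tend to zero. Otherwise the trigger of some state $s$ fires in every round. It has an outgoing gate because $M_{ss}=-1$. The assignment then changes in every iteration, and some output moves by 1 in every round. ∎

**Corollary 3.1.** *For this data set, no computable function of the bit length of the initial centroids bounds the number of iterations of the runs that stop.*

**Proof:** Running the algorithm for that many iterations would decide CKT. ∎

The initial centroids can be made data points if the data may depend on $\omega$, with $n$ and $k$ still fixed. Move one anchor of each centroid to the required initial position, and move a second anchor by the opposite amount. Both remain in their cluster and their sum is unchanged, so the run is the same.

### 3.5 Termination Under Bounded Precision

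Theorem 3.2 uses arbitrarily small displacements. For a lower bound that tolerates rounding, we reduce from the following problem.

**Monotone Network Extinction (MNE)**

*Instance:* An initial vector $x(0)\in\{0,1\}^N$ and, for each $j$, a rule giving $x_j(t+1)$ as the AND or the OR of two coordinates of $x(t)$, possibly equal.

*Question:* Is $x(t)=0$ for some $t$?

MNE is PSPACE-hard by the usual double-rail encoding (cf. [6]). Take a polynomial-space machine that loops when it rejects, and encode a configuration by its bits and their complements. By De Morgan's laws, a polynomial-size monotone circuit maps each code to the next one. Take the AND of every output with a wire saying that the current configuration is not accepting.

Make this circuit layered by inserting gates $x\vee x$, and feed its last layer back to the first. Start with the initial code in the last layer and zeros elsewhere. At most one layer is nonzero at any time, and the network reaches zero exactly when the machine accepts. A machine that counts to $2^s$ before accepting gives networks of size $s^{O(1)}$ that first reach zero after at least $2^s$ steps.

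**Theorem 3.3.** *Under the original update, CKT is PSPACE-hard for $n$ distinct integer points on the line, of magnitude $n^{O(1)}$, with disjoint must-link constraints. There is a family of such instances on which the algorithm stops after $2^{n^{\Omega(1)}}$ iterations. On all the instances constructed, the assignments are unchanged if every point and initial centroid is moved by at most 1 and every centroid update has additive error at most 1.*

**Proof:** For each coordinate $j$ of an MNE instance, take a store $u_j$, a trigger $(a_j,b_j,c_j)$, a link $u_j\to a_j$ and one damper from $c_j$ to $u_j$. For each of the two arguments $i$ of rule $j$, add a link $c_i\to u_j$. Give $a_j$ bias $-1/(2W)$ for an OR and $-3/(2W)$ for an AND. Initially set $z_{u_j}=2x_j(0)/W$, $z_{a_j}=-1/100$, and all other displacements to zero.

We claim that trigger $j$ fires in round $t$ if and only if $x_j(t)=1$. If the triggers are ready at time $3t$, all outputs have displacement zero at times $3t$ and $3t+1$. Hence $z_{u_j}=0$ at times $3t+1$ and $3t+2$, and $I_j$ then equals its negative bias. By Lemma 3.3, firing is decided by the sign of $I_j(3t)$, which is correct for $t=0$.

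Suppose the claim holds in round $t$, and let $h$ be the number of true arguments of rule $j$ in $x(t)$. By (3.1), $z_{u_j}(3t+3)$ is $h/W$ or $h/(W+2)$. Thus $I_j(3t+3)>0$ exactly when $x_j(t+1)=1$. This proves the claim, and shows that $|I_j|\ge1/(3W)$ at all times.

Every trigger has an outgoing gate. The algorithm therefore stops in the first round with $x(t)=0$, and never stops if there is none.

The instance has polynomial size, at least $N$ points, and coordinates $O(N)$. By Lemma 3.3 and (3.3), every choice is decided by a cost difference of at least $1/(WD)$. By Lemma 3.1, perturbations of size $\xi\le1$ change each cost by $O(N\xi)$ as long as the assignments agree. By induction, some $\xi=N^{-O(1)}$ preserves all assignments.

Finally, scale the instance by $(n+1)/\xi$. Move the points to distinct integers, each by at most $n$, and round the initial centroids. A tolerance of 1 remains. ∎

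These data sets have $\Phi=n^{O(1)}$. If their constraints are deleted, k-Means stops after polynomially many iterations [8].

## 4 Termination Under the Symmetric Update

### 4.1 Overview

In [5], the update for $C_g$ is obtained by differentiating only the part of the error attributed to cluster $g$. However, $C_g$ also occurs in the parts attributed to other clusters. The symmetric update includes the missing terms.

We show that this makes the error decrease, which rules out the pulses of Section 3. It does not give a termination argument, because the centroids still depend on the history of the run. We exploit this with points that change clusters in balanced groups, so that their moves alter only the denominators $Z_g$.

### 4.2 Monotonicity

**Lemma 4.1.** *Under the symmetric update, with no empty clusters, $E$ never increases. It strictly decreases whenever a centroid moves.*

**Proof:** The assignment step minimizes $E$. Fix the assignment, let $n_g$ be the size of cluster $g$, and let $d_g$ be the move of its centroid. The gradient of $E$ with respect to $C_g$ is $-Z_gd_g$. The change in the quadratic $E$ is therefore

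$$-\sum_g Z_g|d_g|^2+\tfrac12\sum_g n_g|d_g|^2+\tfrac12\sum|d_g-d_h|^2
=-\tfrac12\sum_g n_g|d_g|^2-\tfrac12\sum|d_g+d_h|^2,$$

where the unindexed sums run over the violated pairs. ∎

### 4.3 Undecidability in the Plane

We first express the system of Lemma 2.2 through nonnegative coefficients. Put

$$\kappa_{ij}=\begin{cases}1-\rho^{M_{ij}-1}&\text{if }i\text{ is a state},\\ (1-\rho^{M_{ij}})/\rho&\text{if }i\text{ is a sensor}.\end{cases}$$

By Lemma 2.2(1), we have $0\le\kappa_{ij}\le1-\rho^{-2}<1/(2N)$, and $\kappa_{ss}>0$ for every state $s$. For $t<T$,

$$\rho\Bigl(1-\sum_{i\text{ active at }t}\kappa_{ij}\Bigr)=\rho^{\Delta_j(t)}.\tag{4.1}$$

This is immediate if only a state $s$ is active. If a sensor $i$ is also active, the left side is $\rho^{M_{sj}}+\rho^{M_{ij}}-1$, and one of the two exponents is zero.

**Theorem 4.1.** *There are a fixed rational data set in the plane, a fixed set of disjoint must-link constraints and a fixed $k$ for which CKT under the symmetric update is undecidable. This holds for runs in which every update strictly decreases $E$. No computable function of the bit length of the initial centroids bounds the number of iterations of the runs that stop.*

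**Proof:** Choose an integer $D\ge4N+4$ for which the numbers $m_{ij}$ defined by

$$\frac{D}{D+2m_{ij}}=1-N\kappa_{ij}\tag{4.2}$$

are integers. Then $0\le2m_{ij}<D$.

*Centroids and corner points.* Let $e$ range over the two coordinate unit vectors, and let $\bar e$ denote the other one. The centroids form $2N$ groups $(j,e)$. Those in group $(j,e)$ will be displaced only along $e$.

For each $i,j\in\{1,\dots,N\}$ and each $e$, create a *cell* $(i,j,e)$ with a center $O$. It contains:

- two *readers* in group $(i,e)$, with homes $O\pm e$;
- a positive and a negative *writer* in group $(j,\bar e)$, with homes $O+\bar e$ and $O-\bar e$;
- $m_{ij}$ free points at each of the four *corners* $O\pm e\pm\bar e$.

Each group also has a positive and a negative *relay* centroid. Place the cell centers and relay homes at integer points at least 100 apart. Each group now has $2N$ readers, $N$ writers of each sign, and two relays.

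*Constraints and anchors.* Within each group, join every reader to every writer, and join each relay to the writers of its sign. To join $g$ and $h$ means to add the pair $[P_g,P_h]$.

Place free anchor points at each home:

- $D-4N-2$ at a writer;
- $D-2N$ at a relay;
- $16N^2D-4N-2m_{ij}$ at a reader in cell $(i,j,e)$.

All these numbers are positive.

*One iteration.* Suppose each centroid is displaced along the direction of its group, by a scalar of absolute value at most $1/10$. Distinct homes are at least $\sqrt2$ apart, so the anchors go to their own centroids. The pair $[P_g,P_h]$ goes to $(g,h)$, because this choice has $Q\le0.06$ and every other choice has $Q>1$. By Lemma 2.1, it adds $2$ to both $Z_g$ and $Z_h$, adds $z_h$ to $F_g$, and adds $z_g$ to $F_h$.

Each corner is at distance 1 from the home of one reader and from the home of one writer. All other homes are at distance at least $\sqrt5$. In both near cases, the vector from the home to the corner is perpendicular to the displacement of that centroid. The squared distance is thus exactly $1+|z|^2$, and the corner goes to whichever of the two has the smaller displacement.

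If all four corners of a cell go to its readers, each reader receives $2m_{ij}$ points placed symmetrically about its home. They add $2m_{ij}$ to $Z$ and zero to $F$. The same holds for the writers if all four go to them.

In either case, each new displacement is the sum of the displacements of the joined centroids, divided by $Z$. Directions are preserved. So is the bound $1/10$, since $Z$ is at least twice the number of summands. The denominators are:

- $D$ for a relay;
- $D$ for a writer without corners, and $D+2m_{ij}$ for one with them;
- $16N^2D$ for a reader with its corners.

*The simulation.* Let $\eta=1/(80N^2)$, and put

$$X_j(t)=\eta\,(N/D^2)^t\rho^{\ell_j(t)},\qquad Y(t)=\eta\,(N/D^2)^t\theta .$$

We claim that for every finite $t\le T$, the scalar displacements in both groups $(j,e)$ at time $2t$ are

$$\text{readers: }X_j(t),\qquad\text{relays: }8N^2X_j(t),\qquad\text{writers of sign }\pm:\ \pm Y(t).\tag{4.3}$$

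For $t=0$, this defines the initial centroids. Assume it for some $t<T$.

In iteration $2t$, all corners of cell $(i,j,e)$ go to the writers if $X_i(t)>Y(t)$, that is, if $i$ is active. Otherwise they all go to the readers. Let $\chi_i=1$ if $i$ is active and $\chi_i=0$ otherwise.

The writer displacements in a group sum to zero, so every reader returns to its home. The relays move to $\pm NY(t)/D$. Since $2N+8N^2=8N^2\rho$, both writers of cell $(i,j,e)$ move to

$$H_{ij}=\frac{8N^2\rho\,X_j(t)}{D+2m_{ij}\chi_i}>0 .$$

In iteration $2t+1$, the readers are at home and the writers are not. All corners therefore go to the readers. The writers move to $\pm NY(t)/D^2=\pm Y(t+1)$. By (4.2) and (4.1), each relay of index $j$ moves to

$$\frac1D\sum_iH_{ij}=8N^2\,\frac{N}{D^2}\,\rho\Bigl(1-\sum_i\chi_i\kappa_{ij}\Bigr)X_j(t)=8N^2X_j(t+1).$$

Each reader of index $j$ moves to $2\sum_iH_{ij}/(16N^2D)=X_j(t+1)$. This proves (4.3) for $t+1$.

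*Termination.* For every $t<T$, iteration $2t+1$ sends all corners to readers. Iteration $2t$ sends the corners of the cells $(s,s,e)$ to writers, where $s$ is the active state, and $m_{ss}>0$. So the algorithm never stops if $T=\infty$. If $T$ is finite, iteration $2T$ sends all corners to readers, just as iteration $2T-1$ did, and the algorithm stops.

Thus the algorithm stops if and only if $U$ halts on $\omega$. The readers move in every update, so $E$ strictly decreases by Lemma 4.1. The last assertion follows as in Corollary 3.1. ∎

| Update | Data | Arithmetic | Termination |
|---|---|---|---|
| Original | 15 points on the line | Exact or slightly perturbed | Can cycle |
| Original | Polynomially bounded integers | Exact or slightly perturbed | PSPACE-hard |
| Original | Fixed set on the line | Exact | Undecidable |
| Symmetric | Fixed set in the plane | Exact | Undecidable |

**Table 1:** Results for termination with disjoint must-link constraints and simultaneous updates.

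## 5 Conclusion and Future Work

The faster convergence observed in [5] cannot be turned into any computable worst-case bound for the simultaneous update in exact arithmetic. Correcting the derivative restores monotonicity but gives no such bound either. Our instances use constraints between distant points, which remain violated throughout, so they do not conflict with the experiments of [5].

A finite bound returns if each update minimizes $E$ over all centroids jointly, which for must-link constraints means solving a linear system. Absent ties and empty clusters, no assignment can then recur before the algorithm stops. The symmetric update also terminates if it is stopped once $E$ improves by less than a fixed positive amount. Theorem 4.1 concerns only the rule of stopping at an unchanged assignment.

We leave open whether termination under the symmetric update is decidable on the line, and what the smallest $k$ is in Theorems 3.2 and 4.1.

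## References

[1] D. Arthur, B. Manthey and H. Röglin. Smoothed analysis of the k-means method. *J. ACM* 58, 2011.

[2] S. Basu, A. Banerjee and R. Mooney. Active semi-supervision for pairwise constrained clustering. *SDM*, 2004.

[3] V. Blondel, O. Bournez, P. Koiran, C. Papadimitriou and J. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. *Theoret. Comput. Sci.* 255, 2001.

[4] T. Covões, E. Hruschka and J. Ghosh. A study of K-Means-based algorithms for constrained clustering. *Intelligent Data Analysis* 17, 2013.

[5] I. Davidson and S. S. Ravi. Clustering with constraints: Feasibility issues and the k-Means algorithm. *SDM*, 2005.

[6] L. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.

[7] E. Goles and M. Margenstern. Universality of the chip-firing game. *Theoret. Comput. Sci.* 172, 1997.

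[8] S. Har-Peled and B. Sadri. How fast is the k-means method? *Algorithmica* 41, 2005.

[9] P. Koiran, M. Cosnard and M. Garzon. Computability with low-dimensional dynamical systems. *Theoret. Comput. Sci.* 132, 1994.

[10] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[11] F. Nie, Y. Sun, S. Zhu, S. Wang and Z. Peng. Efficient group-penalty k-means for text clustering with noisy LLM-generated constraints. arXiv:2610.38605, 2026.

[12] D. Pelleg and D. Baras. K-means with large and noisy constraint sets. *ECML*, 2007.

[13] T. Roughgarden and J. Wang. The complexity of the k-means method. *ESA*, 2016.

[14] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.* 45, 2011.

## 6 Appendix

This appendix proves Lemma 2.2. Similar systems, in which reaching a threshold adds a fixed vector, are known to be universal. Examples are chip-firing on infinite graphs [7] and the programming language called the Waterfall Model. We give a direct encoding because we need the particular properties in the lemma.

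**Counter Machine Halting**

*Instance:* Nonnegative initial counter values $\omega$ for a fixed machine $U$. Each instruction of $U$ is one of the following:

- halt;
- increment a counter and go to $q'$;
- test a counter, going to $q'$ if it is zero, and otherwise decrementing it and going to $q''$.

*Question:* Does $U$ halt?

There is a machine $U$ for which this problem is undecidable [10]. By duplicating instructions, we may assume that no increment is its own successor.

**Proof of Lemma 2.2:** Every instruction $q$ is a state. Each test $q$ has six further states $q_1,q_2,q_3,q_4,q^0,q^+$ and two sensors $A_q,B_q$.

A machine configuration is represented as follows. The current instruction has $\ell=0$. Each $A_q$ has $\ell=-1-r$, where $r$ is the value of the counter tested by $q$. Every other index has $\ell=-1$. This defines $\ell(0)$.

Every state row has $-1$ on the diagonal. The other nonzero entries are listed below. Here $\mathcal A(q)$ is the set of sensors $A_p$ for which $p$ tests the counter used by $q$.

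| Row | Columns with $+1$ | Columns with $-1$ |
|---|---|---|
| Halt $q$ | | |
| Increment $q$ | $q'$ | $\mathcal A(q)$ |
| Test $q$ | $q_1,\ A_q$ | |
| $q_1$ | $q_2$ | $A_q$ |
| $A_q$ | | $B_q,\ q^+$ |
| $q_2$ | $q_3,\ B_q$ | |
| $q_3$ | $q_4$ | |
| $B_q$ | | $B_q,\ q^0$ |
| $q_4$ | $q^0,\ q^+$ | |
| $q^0$ | $q'$ | |
| $q^+$ | $q'',\ \mathcal A(q)$ | |

Property 1 is immediate. An increment produces the next configuration in one step. A halt instruction leaves no index active.

Now consider a test of a counter with value $r$. The states $q,q_1,q_2,q_3,q_4$ are active in succession. Row $q$ raises $A_q$ to $-r$, and row $q_1$ restores it.

If $r=0$, then $A_q$ is active together with $q_1$, and it lowers $B_q$ and $q^+$ to $-2$. Row $q_2$ restores $B_q$ to $-1$, so $B_q$ is never active. Row $q_4$ restores $q^+$ to $-1$ and activates $q^0$, which passes control to $q'$.

If $r>0$, then $A_q$ is never active. Row $q_2$ raises $B_q$ to zero, so $B_q$ is active together with $q_3$. It resets itself and lowers $q^0$ to $-2$. Row $q_4$ restores $q^0$ to $-1$ and activates $q^+$, which decrements the counter and passes control to $q''$.

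In both cases the next configuration is reached after six steps, and no coordinate becomes positive. The only indices active together are $\{q_1,A_q\}$ and $\{q_3,B_q\}$, and in each case the two rows have disjoint supports. Exactly one state is active until a halt instruction has been executed. Properties 2, 3 and 4 follow. ∎
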